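# Nonparametric Identification of a Common Onset from Two Censored Lifetimes without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two lifetimes are conditionally independent given a latent onset that precedes both and has support $[0,\infty)$. The delays after the onset may depend on it, and the two time scales are linked by an unknown increasing map. We prove that independently right censored pairs identify the link, the onset law and both conditional laws within the period of follow-up, among all such models that satisfy a bounded completeness condition. Two assumptions are made on the true model: both conditional laws are localizable, and one smooths to a finite order only. Both hold for delay densities with smooth power-type behaviour at zero. Localizability holds for every independent delay whose support starts at zero, and it cannot be omitted. The identified models are weakly dense in all bivariate lifetime laws. Consistent estimators are given for symmetric models under $L^2$ completeness, and for $\sigma$-compact classes of identified models.

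*Key words and phrases:* Bayesian nonparametrics, Beurling–Malliavin theorem, bivariate censoring, identifiability, latent variable, triangular factorization.

## 1. Introduction

Dependence between two lifetimes is often attributed to an unobserved event that comes before both. Two partners may be exposed to the same source of infection, or two eyes affected by the same disease. One would like to know when the common event occurs and how each member fares afterwards.

Bulla, Muliere and Walker (2007) built a Bayesian estimator of a bivariate survival function on the representation

$$X=A+B,\qquad Y=A+C, \tag{1.1}$$

where $A,B,C$ are independent and take values in the non-negative integers. This gives the dependence a nonparametric interpretation. The price is high, however: the delays $B$ and $C$ cannot depend on the onset $A$, and only a special class of positively dependent laws is obtained.

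Results that recover a latent variable from two measurements mostly rely on additive independent errors. Kotlarski (1967) identified the three laws in (1.1), and Evdokimov and White (2012) weakened his conditions. Schennach and Hu (2013) allowed a nonlinear function of $A$ in one equation. Hu, Schennach and Shiu (2022) allowed a nonclassical error in one measurement and kept an additive error in the other. Cho, Luo and Xiao (2024) used a lower bound on additive errors to treat order statistics. For general conditional laws, the theorem of Hu and Schennach (2008) needs a third measurement.

The closest work is that of Hu and Sasaki (2017), who used support restrictions in place of a third measurement and applied them to discrete reports of schooling. The idea is visible in equation (3.3) of Bulla, Muliere and Walker. That equation writes the matrix of joint probabilities as a product of a lower triangular, a diagonal and an upper triangular matrix. If the diagonals are positive, Gaussian elimination recovers the factors, and it makes no use of additivity. In continuous time there is no first value of $A$ to eliminate, and no next one. The kernels may also vanish or blow up on the diagonal, whose position may be unknown.

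In this paper we prove identification in continuous time, with both conditional laws unknown functions of two variables and both lifetimes censored. Regularity is required of the true model. Competing models need only be weakly continuous in the onset and complete. Suppose the diagonal is known, and both models have smooth densities that are positive on it. Then uniqueness reduces to that of the triangular factorization of Gohberg and Krein (1970). We know of no earlier result for the general case.

Our approach is to show that the operator which converts one model into the other is local. As in the theorem of Peetre (1959), it is then a differential operator, and the second lifetime forces its order to be zero. A further result, based on the Beurling–Malliavin theorem, shows that what we need of the second lifetime holds for every independent delay whose support starts at zero.

Section 2 introduces the kernels. Section 3 defines the model and states the main theorem. Section 4 deals with estimation, and Section 5 shows by an example that completeness alone does not suffice. Proofs are in the Appendices.

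## 2. Preliminaries

A *clock* is an increasing homeomorphism of $[0,\infty)$. Let $\mathcal C_t$ be the space of continuous functions on $[0,\infty)$ that vanish on $[t,\infty)$, with the uniform norm. Let $\mathcal C_{s,t}$ consist of those that also vanish on $[0,s]$.

**Definition 1.** A *delay kernel* is a weakly continuous family $P=(P_a)_{a\ge0}$ of probability measures with $P_a[a,\infty)=1$. We write $Pf(a)=\int f\,dP_a$.

Thus $P_a$ is the law of a lifetime whose onset is at $a$, and $P(\mathcal C_t)\subset\mathcal C_t$. To *change the clock* is to apply one clock to both onset and lifetime.

**Definition 2.** A delay kernel $P$ is

1. *localizable* if $P(\mathcal C_t)\cap\mathcal C_{s,t}$ is dense in $\mathcal C_{s,t}$ for all $0<s<t$;
2. of *finite order* if, after some change of clock, $C_c^\infty(0,t)\subset P(\mathcal C_t)$ for all $t>0$.

The equation $Pf=u$ says that $f(X)$ is unbiased for $u(A)$. Localizability asks that a dense set of functions supported in $[s,t]$ have unbiased estimators which vanish after $t$. It is invariant under changes of clock, and it follows from finite order.

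We say that $P$ is of *power type* if, given the onset $a$, the delay has a density

$$p(a,r)=r^{\beta(a)-1}\{c(a)+\rho(a,r)\},\qquad r>0,$$

with $\beta,c>0$ and the following regularity. For each $t$ there are $\delta\in(0,1)$ and an integer $d>1+\max_{[0,t]}\beta$ such that, on $\{a\ge0,\ r>0,\ a+r\le t\}$, the function $\rho$ is $C^d$ and

$$\partial_a^j\partial_r^l\rho(a,r)=O(r^{\delta-l})\quad\text{uniformly},\qquad j+l\le d, \tag{2.1}$$

while $\beta,c\in C^d[0,t]$. Examples are gamma, Weibull and log-logistic delays whose shape and scale are arbitrary smooth positive functions of the onset. Any density that is smooth on $[0,\infty)^2$ with $p(a,0)>0$ also qualifies.

**Proposition 1.** *A kernel of power type has finite order. More precisely, if $u\in C^d[0,\infty)$ vanishes on $[t,\infty)$, then $u=Pf$ for some $f\in\mathcal C_t$ with Lipschitz constant at most $c_t\|u^{(d)}\|_\infty$, where $c_t$ does not depend on $u$.*

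Localizability, in contrast, does not require smoothness.

**Proposition 2.** *Let $b$ be any probability measure on $[0,\infty)$ whose support contains $0$, and let $P_a$ be its translate by $a$. Then $P$ is localizable.*

The law $b$ may be discrete, singular, or flat at zero like the lognormal. Its characteristic function may have zeros.

Finally, we fix the sampling scheme. We observe independent copies of

$$(X\wedge U,\ 1_{[X\le U]},\ Y\wedge V,\ 1_{[Y\le V]}),$$

where $(U,V)$ is independent of $(X,Y)$ and has an unknown law. Fix $0<\tau_1,\tau_2<\infty$ with $\Pr(U>\tau_1,V>\tau_2)>0$. Put $S(x,y)=\Pr(X>x,Y>y)$; in the models below $S(\tau_1,\tau_2)>0$. The estimator $\hat S_n$ of Dabrowska (1988) then satisfies

$$\sup_{x\le\tau_1,\,y\le\tau_2}|\hat S_n(x,y)-S(x,y)|=O_p(n^{-1/2}); \tag{2.2}$$

see Gill, van der Laan and Wellner (1995). In particular, the data identify the law of $(X\wedge\tau_1,Y\wedge\tau_2)$.

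## 3. A Common Onset Model

### 3.1. Definition

**Definition 3.** An *onset model* is a quadruple $M=(\mu,\kappa,P,Q)$. Here $\mu$ is a probability measure with support $[0,\infty)$ and $\mu\{0\}=0$, $\kappa$ is a clock, and $P,Q$ are delay kernels. Under $M$, the onset $A$ has law $\mu$ and, given $A=a$, the lifetimes $X$ and $Y$ are independent with laws $P_a$ and $Q_{\kappa(a)}$.

The link $\kappa$ gives the time of the onset on the scale of the second member. Replacing $A$ by $\kappa(A)$ exchanges the roles of the two members.

Some normalization is needed, because an onset can be backdated. If $A$ is an onset with $\kappa$ the identity, then so is $A/2$. We exclude this by a version of the completeness assumption that is standard for latent variable models.

**Definition 4.** An onset model is *complete* if, for every $t>0$ and bounded Borel $v$, each of the conditions

$$E[v(A)\mid X]=0\ \text{ a.s. on }[X<t],\qquad E[v(A)\mid Y]=0\ \text{ a.s. on }[Y<\kappa(t)] \tag{3.1}$$

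implies that $v=0$ $\mu$-a.e. on $[0,t)$. It is *$L^2$-complete* if the same holds for all $v\in L^2(\mu)$.

A model with localizable kernels is $L^2$-complete. Indeed, the first condition gives $\int v\,Pf\,d\mu=0$ for all $f\in\mathcal C_t$, so that $v\mu$ vanishes on every interval $(s,t)$. The second condition is treated in the same way.

### 3.2. Identification

Let $\sigma=\min\{\tau_1,\kappa^{-1}(\tau_2)\}$. The onsets before $\sigma$ are those that occur within the follow-up of both members.

**Theorem 1.** *Let $M$ be an onset model in which both kernels are localizable and at least one has finite order. Let $M'$ be any complete onset model. Suppose that $(X\wedge\tau_1,Y\wedge\tau_2)$ has the same law under $M$ and $M'$. Then $\sigma'=\sigma$, $\kappa'=\kappa$ on $[0,\sigma]$, and*

$$(A\wedge\sigma,\ X\wedge\tau_1,\ Y\wedge\tau_2)$$

*has the same law under $M$ and $M'$. In particular, if $(X,Y)$ has the same law under both models, then $M'=M$.*

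Call $M$ *regular* if it satisfies the hypothesis of the theorem. By Propositions 1 and 2, $M$ is regular when one kernel is of power type and the other is either of power type or as in Proposition 2. Each kernel need have its stated form only after some change of clock, which may be unknown.

**Remark 1.** Consider (1.1) in continuous time, with $A$ as in Definition 3, $B$ of power type, and $C\ge0$ having any law whose support contains zero. No other complete onset model gives the same joint law. The independence of onset and delays can therefore be read from the law of the pair, and need not be assumed.

**Remark 2.** Section 5 shows that localizability cannot be replaced by completeness, even for one kernel. We do not know whether finite order can be omitted from Theorem 1, for instance when both delays are lognormal. Theorem 2 below omits it when only symmetric models are compared.

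### 3.3. The range of the model

Unlike (1.1), regular models approximate every form of dependence.

**Proposition 3.** *Every law on $[0,\infty)^2$ with a density is a limit in total variation of laws of $(X,Y)$ under onset models with $\kappa$ the identity and both kernels of power type. Hence the laws given by regular models are weakly dense in all laws on $[0,\infty)^2$.*

In the proof, $\mu$ can be taken arbitrarily close to the point mass at zero. So no estimator of $\mu$ is uniformly consistent over all regular models, and the results of the next section are pointwise.

## 4. Estimation of the Onset Distribution

For twins or paired organs it is natural to assume that the model is *symmetric*, meaning that $\kappa$ is the identity and $P=Q$. There is then an explicit formula. Put

$$J(f)=2Ef(X)-E[f(X)f(Y)].$$

Let $F$ be the distribution function of $(X,Y)$, and $F_X$ that of $X$. For Lipschitz $f\in\mathcal C_t$ we have $f(X)=-\int_0^tf'(x)1_{[X\le x]}\,dx$, so that

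$$J(f)=-2\int_0^t f'(x)F_X(x)\,dx-\int_0^t\!\!\int_0^t f'(x)f'(y)F(x,y)\,dx\,dy. \tag{4.1}$$

Fix $0<t\le\min(\tau_1,\tau_2)$. Obtain $\hat F_n$ and $\hat F_{X,n}$ from $\hat S_n$ by inclusion and exclusion, and substitute them in (4.1) to define $\hat J_n$. Let $\hat f_n$ maximize $\hat J_n$, to within $1/n$, over the functions in $\mathcal C_t$ with Lipschitz constant at most $n^{1/5}$.

**Theorem 2.** *In every symmetric $L^2$-complete onset model,*

$$\Pr(A<t)=\sup_{f\in\mathcal C_t}J(f). \tag{4.2}$$

*Moreover, in probability,*

$$\hat J_n(\hat f_n)\to\Pr(A<t),\qquad -\int_0^t\hat f_n'(x)\hat F_n(x,y)\,dx\to\Pr(A<t,\ Y\le y),$$

*the second limit being uniform in $y\le\tau_2$. If $P$ is of power type and $\mu$ has a bounded density, the error in the first limit is $O_p(n^{-1/(5d)})$, with $d$ as in (2.1).*

We do not claim that this rate is optimal. The projection argument behind (4.2) has precedents in canonical representations of Gaussian processes (Hida (1960)) and in the boundary control method (Belishev (1997)).

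For general models, let $\Lambda(M)$ be the law of

$$(A\wedge\sigma,\ \kappa(A\wedge\sigma),\ X\wedge\tau_1,\ Y\wedge\tau_2),$$

with the weak topology. Give the set of models the topology of weak convergence of $\mu$ and locally uniform convergence of $\kappa$, $a\mapsto P_a$ and $a\mapsto Q_a$. For the kernels we use the bounded Lipschitz metric on probability measures.

**Proposition 4.** *Let $\Theta$ be a countable union of compact sets of regular models.*

1. *There is an estimator $\hat M_n\in\Theta$ such that $\Lambda(\hat M_n)\to\Lambda(M)$ in probability for every $M\in\Theta$.*
2. *Fix the censoring law and a prior $\Pi$ on $\Theta$. For $\Pi$-almost every $M$, the posterior law of $\Lambda$ converges almost surely to the point mass at $\Lambda(M)$.*

By Proposition 3, $\Theta$ may be chosen to contain a sequence of models whose joint laws are weakly dense. A prior that charges each of them gives the law of $(X,Y)$ full weak support. Full support is thus compatible with an identified common component.

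## 5. An Example

Let $Z,B,C$ be independent standard exponential variables. Using an independent coin, put $W=Z$ with probability $2/5$ and $W=2Z$ otherwise. Let

$$X=W+B,\qquad Y=Z+C.$$

This law is given by two onset models. The first has onset $Z$ and $\kappa(a)=a$. The second has onset $W$ and $\kappa(a)=a/2$. Each has one exponential kernel, which is of finite order and gives one of the two implications in Definition 4. We check the other implication in each model.

In the first model, let $v$ be bounded with $E[v(Z)\mid X]=0$ on $[X<t]$. Since the exponential kernel is localizable, $E[v(Z)\mid W]=0$ on $[W<t]$. With $g(w)=v(w)e^{-w}$, this reads

$$\tfrac25g(w)+\tfrac3{10}g(w/2)=0\quad\text{for a.e. }w<t.$$

Hence $|g(2^{-j}w)|=(4/3)^j|g(w)|$ for all $j$, and boundedness forces $v=0$ a.e. on $(0,t)$.

In the second model, let $E[v(W)\mid Y]=0$ on $[Y<t/2]$. In the same way,

$$\tfrac25v(w/2)+\tfrac35v(w)=0\quad\text{for a.e. }w<t.$$

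Hence $|v(2^{-j}w)|=(3/2)^j|v(w)|$, and again $v=0$ a.e. on $(0,t)$.

Both models are therefore complete, yet their links and onset laws differ.

## Appendix A. Localization of Independent Delays

Write $z=x+iy$ and $x^-=\max(-x,0)$. The Laplace transform of $g$ is $\int e^{-zr}g(r)\,dr$. We use the Paley–Wiener theorem, the factorization of bounded analytic functions in a half-plane (Koosis (1988)), and the following three results.

- **Titchmarsh (1926).** Let $h\in L^1[0,T]$, and let $b$ be a finite measure on $[0,\infty)$ with $0$ in its support. If $h*b=0$ a.e. on $[0,T]$, then $h=0$ a.e.
- **Beurling and Malliavin (1962)**, in the form given by Mashreghi, Nazarov and Havin (2006). Let $\psi\ge0$ be Lipschitz on $\mathbb R$ with $\int\psi(y)(1+y^2)^{-1}dy<\infty$. For every $\eta>0$, some nonzero $L^2$ function supported in $[0,\eta]$ has a Laplace transform bounded by $e^{-\psi(y)}$ at $iy$, for all $y$.
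- **Hörmander (1990, Theorem 4.4.4).** Let $\varphi$ be subharmonic on $\mathbb C$ and bounded near some point. There is an entire $H\not\equiv0$ with $\iint|H|^2e^{-2\varphi}(1+|z|^2)^{-3}\,dx\,dy<\infty$.

**Lemma 1.** *Let $\nu$ be a positive measure on the closed right half-plane with $\int(1+|\zeta|^2)^{-1}d\nu<\infty$, and let $\eta>0$. There is a function $\omega\ge1$ on $\mathbb R$, with Lipschitz constant at most $1/4$, such that*

$$\int\frac{\omega(y)}{1+y^2}\,dy<\infty,\qquad \int\frac{d\nu(\zeta)}{\omega(y)^2+|\zeta-iy|^2}\le\eta\quad\text{for all }y. \tag{A.1}$$

**Proof.** Put

$$I(r,y)=\int\frac{d\nu(\zeta)}{r^2+|\zeta-iy|^2},\qquad r_\lambda(y)=\inf\{r>0:I(r,y)\le\lambda\}.$$

By dominated convergence, $r_\lambda$ is locally bounded and is $o(|y|)$ at infinity. Where it is positive, $I(r_\lambda(y),y)=\lambda$.

We first show that $\int r_\lambda(y)(1+y^2)^{-1}dy<\infty$. Let $2^m\le|y|<2^{m+1}$, and let $\nu_m$ be the restriction of $\nu$ to $2^{m-1}\le|\zeta|\le2^{m+2}$. For large $m$, the rest of $\nu$ contributes at most $\lambda/2$ to $I(r,y)$, whatever $r$ is. Suppose $r_\lambda(y)>0$ and put $R_k=2^kr_\lambda(y)$. Writing $D(iy,R)$ for a disc, we get

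$$\frac\lambda2\le4\sum_{k\ge0}R_k^{-2}\,\nu_m(D(iy,R_k)).$$

So for some $k$,

$$\nu_m(D(iy,R_k))\ge\lambda2^{-k/2}R_k^2/32. \tag{A.2}$$

Fix $k$. The discs satisfying (A.2) have bounded radii. Vitali's lemma gives a disjoint subfamily, with radii $\varrho_i$, such that each disc meets a selected one of at least half its radius. The corresponding point $iy$ lies within $3\varrho_i$ of the selected centre, and $r_\lambda(y)\le2^{1-k}\varrho_i$. The integral of $r_\lambda$ over these $y$ is therefore at most

$$12\cdot2^{-k}\sum_i\varrho_i^2\le384\cdot2^{-k/2}\|\nu_m\|/\lambda.$$

Sum over $k$, and use $\sum_m4^{-m}\|\nu_m\|<\infty$, to obtain the claim.

Now define

$$\omega(y)=1+\sup_{y'}\{r_\eta(y')-|y-y'|/4\}.$$

This function is finite, has Lipschitz constant at most $1/4$, and is at least $1+r_\eta$. This gives the second part of (A.1). If $r=r_\eta(y')>|y-y'|/4$, then

$$r^2+|\zeta-iy|^2\le33(r^2+|\zeta-iy'|^2).$$

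Thus $I(r,y)\ge\eta/33$, and $r\le r_{\eta/34}(y)$. Hence $\omega\le1+r_{\eta/34}$, which gives the first part. ∎

**Lemma 2.** *Let $g\in L^1[0,T]$ be real and not a.e. zero on $[0,\eta]$. There are real continuous functions $w$ on $(-\infty,T]$ and $k\not\equiv0$ on $\mathbb R$ such that $w$ vanishes on $(-\infty,0]$, $k$ is supported in $[0,21\eta]$, and $w*g=k$ on $(-\infty,T]$.*

**Proof.** Assume $\|g\|_1\le1$, and let $G$ be the Laplace transform of $g$. It is entire and bounded by $1$ for $x\ge0$. If $z_j$ are its zeros in $x>0$, then in that half-plane

$$-\log|G(z)|=\gamma x+\sum_j\log\left|\frac{z+\bar z_j}{z-z_j}\right|+\frac x\pi\int\frac{-\log|G(is)|}{|z-is|^2}\,ds, \tag{A.3}$$

with $\gamma\ge0$. The bound $|G|\le e^{-\gamma x}$ forces $g=0$ a.e. on $[0,\gamma]$, so $\gamma\le\eta$.

Let $\nu$ have mass $2\operatorname{Re}z_j$ at each $z_j$, counted with multiplicity, and density $-\pi^{-1}\log|G(is)|$ on the imaginary axis. Lemma 1 applies to $\nu$. Take its $\omega$, and put $\Omega=\{z:x\ge2\omega(y)\}$.

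*Step 1: separating the zeros.* Call $\zeta=h+is$ *high* if $h>\omega(s)$. Let $\mathcal B$ be the Blaschke product of the high zeros. For high $\zeta$ and any $y$,

$$\omega(y)\le h+|y-s|/4\le\tfrac54|\zeta-iy|.$$

So (A.1) gives

$$\sum_{z_j\text{ high}}\frac{2\operatorname{Re}z_j}{|z_j-iy|^2}\le3\eta. \tag{A.4}$$

If $\zeta$ is not high and $z\in\Omega$, then $h\le x/2+|y-s|/4$. It follows that $\omega(y)\le x/2\le\frac54|z-\zeta|$ and $|\zeta-iy|\le\frac72|z-\zeta|$. Hence

$$\omega(y)^2+|\zeta-iy|^2\le14|z-\zeta|^2.$$

Each term of the sum in (A.3) is at most $2x\operatorname{Re}z_j/|z-z_j|^2$. Therefore $\mathcal B/G$, which is holomorphic near $\Omega$, satisfies

$$|\mathcal B(z)/G(z)|\le e^{15\eta x},\qquad z\in\Omega. \tag{A.5}$$

*Step 2: an entire function vanishing at the high zeros.* Put $\varphi=\log|\mathcal B|$ for $x\ge0$ and $\varphi=-4\eta x$ for $x<0$. The function $\log|\mathcal B|$ is harmonic in $|x|<1$ and vanishes on the imaginary axis. By (A.4), its $x$-derivative there lies in $[-3\eta,0]$. So $\varphi=\max(\log|\mathcal B|,-4\eta x)$ near the axis, and $\varphi$ is subharmonic on $\mathbb C$.

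Take $H$ from Hörmander's theorem. In $x>0$ the quotient $H/\mathcal B$ is locally square integrable, so it has no poles. The mean value inequality on unit discs gives

$$|H(z)|\le c_0(1+|z|)^3e^{4\eta x^-}\ \text{ on }\mathbb C,\qquad |H(z)/\mathcal B(z)|\le c_0(1+|z|)^3\ \text{ for }x\ge1. \tag{A.6}$$

*Step 3: a multiplier.* Apply the Beurling–Malliavin theorem with $\psi=8T\omega$, and call the resulting transform $\Phi_0$. In $x>0$, $\log|\Phi_0|$ is at most the Poisson integral of $-\psi$. If $0<x\le2\omega(y)$, then $\omega\ge x/4$ on $[y-x,y+x]$, an interval of harmonic measure $1/2$ at $z$. Hence $|\Phi_0(z)|\le e^{-Tx}$ for $0\le x\le2\omega(y)$.

Multiply $\Phi_0$ by the transform of a smooth probability density supported in $[0,\eta]$. The product $\Phi$ satisfies

$$|\Phi(z)|\le c_1(1+|z|)^{-5}e^{2\eta x^-}\ \text{ on }\mathbb C,\qquad |\Phi(z)|\le c_1(1+|z|)^{-5}e^{-Tx}\ \text{ for }0\le x\le2\omega(y). \tag{A.7}$$

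*Step 4: inversion.* Put $K=e^{-15\eta z}H\Phi$. Then $K=O((1+|z|)^{-2}e^{21\eta x^-})$. So $K$ is the transform of a nonzero continuous function $k$ supported in $[0,21\eta]$.

By (A.5)–(A.7), $K/G$ is holomorphic near $\Omega$, is $O(|z|^{-2})$ on $\Omega$, and is $O(|z|^{-2}e^{-Tx})$ on $\partial\Omega$. Orient $\partial\Omega$ upwards and define the continuous function

$$w(r)=\frac1{2\pi i}\int_{\partial\Omega}e^{rz}\frac{K(z)}{G(z)}\,dz,\qquad r\le T.$$

Closing the contour to the right shows that $w(r)=0$ for $r\le0$. By Fubini's theorem,

$$w*g(r)=\frac1{2\pi i}\int_{\partial\Omega}e^{rz}K(z)\,dz,\qquad r\le T.$$

Between $\partial\Omega$ and the imaginary axis the integrand is $O((1+|z|)^{-2})$, and horizontal sections have length $O(1+|y|)$. We may thus move the contour to the axis, which gives $w*g(r)=k(r)$. Finally take real or imaginary parts, whichever leaves $k$ nonzero. ∎

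**Proof of Proposition 2.** Fix $0<s<t$ and $0<\varepsilon<(t-s)/2$. Put $T=t$ and $\eta=\varepsilon/21$.

We first find a function divisible by every convolution power of $b$, using the Mittag-Leffler argument (see Esterle (1984)). The operator $Le=(e*b)1_{[0,T]}$ is a contraction on $L^1[0,T]$. It has dense range: if $h\in L^\infty[0,T]$ annihilates the range, then $h(T-\cdot)*b=0$ on $[0,T]$, and Titchmarsh's theorem gives $h=0$.

Start from $e_0=\eta^{-1}1_{[0,\eta]}$, and choose $e_{n+1}$ with $\|Le_{n+1}-e_n\|_1\le2^{-n-2}$. The limits $g_j=\lim_nL^{n-j}e_n$ exist, $g_0=L^jg_j$ for all $j$, and $\|g_0-e_0\|_1\le1/2$. Thus Lemma 2 applies to $g_0$, and for every $j$,

$$k=w*g_{j+1}*b^{*(j+1)}\quad\text{on }(-\infty,T].$$

Multiplication by the variable $r$ is a derivation for convolution. Apply it $j$ times to this identity. In every resulting term at least one of the $j+1$ factors $b$ is untouched. Hence

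$$r^jk(r)=w_j*b(r),\qquad r\le T,$$

with $w_j$ continuous and zero on $(-\infty,0]$.

For $q\in[s+\varepsilon,t]$, the function $f=w_j(q-\cdot)$ belongs to $\mathcal C_t$, and

$$Pf(a)=(q-a)^jk(q-a)$$

belongs to $\mathcal C_{s,t}$. Suppose a finite signed measure $\xi$ on $(s,t)$ annihilates all these functions. By the Weierstrass theorem, $k(q-a)\,\xi(da)=0$ for each $q$. Since $k$ is nonzero near some point of $(0,\varepsilon)$, $\xi$ vanishes on $[s+\varepsilon,t-\varepsilon]$. As $\varepsilon$ is arbitrary, only the zero measure annihilates $P(\mathcal C_t)\cap\mathcal C_{s,t}$. The Hahn–Banach theorem completes the proof. ∎

## Appendix B. Proofs of the Remaining Results

**Proof of Proposition 1.** We use Abel's device with a variable exponent; compare Samko and Ross (1993). For $v\in C[0,t]$, put

$$f(x)=\int_x^t(y-x)^{d-\beta(y)-1}v(y)\,dy\quad(x\le t),\qquad f(x)=0\quad(x\ge t).$$

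The exponent is bounded below by a positive number. So $f\in\mathcal C_t$, and its Lipschitz constant is $O(\|v\|_\infty)$. By Fubini's theorem, $Pf(a)=\int_a^tN(a,y-a)v(y)\,dy$, where

$$N(a,r)=r^{d-1}\,r^{\beta(a)-\beta(a+r)}\int_0^1\theta^{\beta(a)-1}(1-\theta)^{d-\beta(a+r)-1}\{c(a)+\rho(a,r\theta)\}\,d\theta.$$

The partial derivatives of total order $i\le d$ of $r^{\beta(a)-\beta(a+r)}-1$ are $O(r^{\delta-i})$. Differentiating the weights in the integral produces powers of $\log\theta$ and $\log(1-\theta)$, which leave it convergent. With (2.1) we obtain

$$N(a,r)=r^{d-1}\{\tilde c(a)+\tilde\rho(a,r)\}.$$

Here $\tilde c=c\,\Gamma(\beta)\Gamma(d-\beta)/\Gamma(d)$ is positive and $C^d$, and the derivatives of $\tilde\rho$ of total order $i\le d$ are $O(r^{\delta-i})$.

Let $D=\partial_r-\partial_a$. As $r\downarrow0$, we have $D^iN\to0$ for $i<d-1$, $D^{d-1}N\to(d-1)!\,\tilde c(a)$, and $D^dN=O(r^{\delta-1})$. Consequently

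$$(-1)^d(Pf)^{(d)}(a)=(d-1)!\,\tilde c(a)v(a)+\int_a^tD^dN(a,y-a)v(y)\,dy.$$

Set the right side equal to $(-1)^du^{(d)}(a)$. This is a Volterra equation of the second kind with a weakly singular kernel. Its Neumann series gives a continuous solution with $\|v\|_\infty=O(\|u^{(d)}\|_\infty)$. Both $Pf$ and $u$ vanish at $t$ together with their first $d-1$ derivatives, so $Pf=u$. ∎

**Proof of Theorem 1.** By symmetry, assume that $P$ has finite order. Change the clock of the first member in both models so that $C_c^\infty(0,t)\subset P(\mathcal C_t)$ for all $t$.

Let $\mathcal K_i$ be the continuous functions on $[0,\infty)$ that are constant on $[\tau_i,\infty)$. By hypothesis, for $f\in\mathcal K_1$ and $h\in\mathcal K_2$,

$$\int Pf(a)\,Qh(\kappa(a))\,\mu(da)=\int P'f(a)\,Q'h(\kappa'(a))\,\mu'(da). \tag{B.1}$$

*Step 1: observable null spaces.* Let $f\in\mathcal K_1$ and $0<y\le\tau_2$. Whether $E[f(X)\mid Y]$ vanishes on $[Y<y]$ depends only on the law of $(X\wedge\tau_1,Y\wedge\tau_2)$.

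Under $M$, this conditional expectation equals $E[Pf(A)\mid Y]$. It vanishes on $[Y<y]$ if $Pf=0$ on $[0,\kappa^{-1}(y)]$, because $\kappa(A)\le Y$. The converse follows from completeness, the continuity of $Pf$ and the full support of $\mu$. The same holds under $M'$. Hence

$$Pf=0\text{ on }[0,\kappa^{-1}(y)]\iff P'f=0\text{ on }[0,\kappa'^{-1}(y)]. \tag{B.2}$$

Likewise, for $h\in\mathcal K_2$ and $0<x\le\tau_1$,

$$Qh=0\text{ on }[0,\kappa(x)]\iff Q'h=0\text{ on }[0,\kappa'(x)]. \tag{B.3}$$

*Step 2: the links agree.* Let $0<s<\sigma$, and suppose that $\kappa'(s)<\kappa(s)$. Choose $t\in(s,\sigma)$ with $\kappa'(t)\le\kappa(s)$, and $f\in\mathcal C_t$ with $0\ne Pf\in\mathcal C_{s,t}$. By (B.2) with $y=\kappa(s)$, $P'f$ vanishes on $[0,t]$. It also vanishes on $[t,\infty)$, since $f\in\mathcal C_t$. Now (B.2) with $y=\kappa(t)$ gives $Pf=0$ on $[0,t]$, a contradiction.

If $\kappa'(s)>\kappa(s)$, choose $t\in(s,\sigma)$ with $\kappa(t)\le\kappa'(s)$, and $h\in\mathcal C_{\kappa(t)}$ with $0\ne Qh\in\mathcal C_{\kappa(s),\kappa(t)}$. Applying (B.3) with $x=s$ and then with $x=t$ gives the same contradiction.

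Thus $\kappa'=\kappa$ on $[0,\sigma]$. The two graphs leave the rectangle $[0,\tau_1)\times[0,\tau_2)$ at the same point, so $\sigma'=\sigma$.

*Step 3: a differential operator relates the kernels.* For $u\in C_c^\infty(0,\sigma)$, choose $f\in\mathcal C_\sigma$ with $Pf=u$, and put $\mathcal Eu=P'f$. By (B.2) this does not depend on the choice of $f$. So $\mathcal E$ is linear, with values in $\mathcal C_\sigma$.

Suppose that $u$ vanishes near $a\in(0,\sigma)$. Write $u=u_1+u_2$ with $u_1\in C_c^\infty(0,a)$ and $u_2\in C_c^\infty(a,\sigma)$. The function $u_1$ has a preimage in $\mathcal C_a$, so $\mathcal Eu_1(a)=0$. The function $u_2$ vanishes on $[0,a]$, so $\mathcal Eu_2(a)=0$ by (B.2). Hence $\mathcal Eu(a)$ depends only on the germ of $u$ at $a$.

Fix $0<s_0<t_0<\sigma$, and let $\mathcal D$ be the Fréchet space of smooth functions supported in $[s_0,t_0]$. The closed subspace $\{(f,u):Pf=u\}$ of $\mathcal C_\sigma\times\mathcal D$ projects onto $\mathcal D$. By the open mapping theorem, there are $m$ and $c_0$ such that each $u\in\mathcal D$ has a preimage with $\|f\|_\infty\le c_0\|u\|_{C^m}$. It follows that $\|\mathcal Eu\|_\infty\le c_0\|u\|_{C^m}$.

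For $a\in(s_0,t_0)$, the functional $u\mapsto\mathcal Eu(a)$ is therefore a distribution of order at most $m$ supported at $a$. That is,

$$\mathcal Eu(a)=\sum_{j=0}^me_j(a)u^{(j)}(a),\qquad s_0<a<t_0. \tag{B.4}$$

Taking $u$ equal to $1,a,\ldots,a^m$ on $[s_0,t_0]$ shows successively that the $e_j$ are continuous.

*Step 4: the order is zero.* Suppose that some $e_j$ with $j\ge1$ is not identically zero, and let $l$ be the largest such index. Near a point where $e_l\ne0$, the equation $\sum_{j\le l}e_ju_0^{(j)}=0$ has a $C^l$ solution with value $1$ at that point. So $u_0$ is a positive solution on some interval $[s,t]\subset(s_0,t_0)$.

Since $Q$ is localizable and $\mu(s,t)>0$, there is $h\in\mathcal C_{\kappa(t)}$ with $Qh\in\mathcal C_{\kappa(s),\kappa(t)}$ and

$$\int_s^tu_0(a)\,Qh(\kappa(a))\,\mu(da)\ne0. \tag{B.5}$$

By (B.3), $Q'h$ also belongs to $\mathcal C_{\kappa(s),\kappa(t)}$. Thus (B.1) gives, for all $u\in C_c^\infty(0,\sigma)$,

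$$\int_s^tu(a)\,Qh(\kappa(a))\,\mu(da)=\int_s^t\mathcal Eu(a)\,Q'h(\kappa(a))\,\mu'(da).$$

Let $u\to u_0$ in $C^l[s,t]$. By (B.4) the right side tends to zero, which contradicts (B.5). Since $s_0$ and $t_0$ are arbitrary, $\mathcal Eu=eu$ on $(0,\sigma)$ for a continuous function $e$.

*Step 5: the laws agree.* For every $h\in\mathcal K_2$, (B.1) now yields the equality of measures

$$(Qh\circ\kappa)\,\mu=(Q'h\circ\kappa)\,e\,\mu'\quad\text{on }(0,\sigma).$$

Taking $h=1$ gives $\mu=e\mu'$. By full support and continuity, $Qh=Q'h$ on $[0,\kappa(\sigma)]$.

Return to (B.1) with $f\in\mathcal K_1$ and $h\in\mathcal C_{\kappa(\sigma)}$. It says that the signed measure $(Pf)\mu-(P'f)\mu'$ on $(0,\sigma)$ annihilates $Qh\circ\kappa$. This measure is zero, because $Q$ is localizable. Taking $f=1$ gives $\mu=\mu'$ on $[0,\sigma)$, and then $Pf=P'f$ on $[0,\sigma]$.

The joint laws of $(A,X\wedge\tau_1,Y\wedge\tau_2)$ thus agree on $[A<\sigma]$. By subtraction, the laws of $(X\wedge\tau_1,Y\wedge\tau_2)$ agree on $[A\ge\sigma]$. This proves the first assertion. The second follows on letting $\tau_1,\tau_2\to\infty$. ∎

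**Proof of Proposition 3.** It suffices to approximate a finite mixture $\sum_i\pi_ig_i(x)h_i(y)$, where the $g_i$ and $h_i$ are smooth densities with compact support in $(0,\infty)$. Take $\eta>0$ below all these supports. Choose smooth functions $0\le\chi_i\le1$ with disjoint supports in $(0,\eta)$, with $\chi_i=1$ on an interval $I_i$.

For $0<\varepsilon<1$, let $\mu$ give weight $(1-\varepsilon)\pi_i$ to the uniform law on $I_i$ and weight $\varepsilon$ to the standard exponential law. Define $P$ by the delay density

$$p(a,r)=(1-\varepsilon)\sum_i\chi_i(a)g_i(a+r)+\Big\{1-(1-\varepsilon)\sum_i\chi_i(a)\Big\}e^{-r},$$

and define $Q$ in the same way from the $h_i$. These densities are smooth and at least $\varepsilon$ at $r=0$, so the kernels are of power type. The law of $(X,Y)$ dominates $(1-\varepsilon)^3$ times the given mixture. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** For $f\in\mathcal C_t$, conditional independence and symmetry give

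$$J(f)=\int\{2Pf-(Pf)^2\}\,d\mu=\mu[0,t)-\Delta(f),\qquad \Delta(f)=\|Pf-1_{[0,t)}\|_{L^2(\mu)}^2.$$

A function on $[0,t)$ that is orthogonal to $P(\mathcal C_t)$ in $L^2(\mu)$ satisfies the first condition in (3.1), and so it vanishes. Hence $\inf_{\mathcal C_t}\Delta=0$, which is (4.2).

Let $\Delta_n$ be the infimum of $\Delta$ over the Lipschitz class that defines $\hat f_n$. Lipschitz functions are dense in $\mathcal C_t$, so $\Delta_n\to0$. By (2.2) and (4.1), $|\hat J_n-J|=O_p(n^{-1/10})$ uniformly on that class. Therefore both $\Delta(\hat f_n)$ and $|\hat J_n(\hat f_n)-\mu[0,t)|$ are at most $\Delta_n+O_p(n^{-1/10})$.

For Lipschitz $f\in\mathcal C_t$,

$$-\int_0^tf'(x)F(x,y)\,dx=\int Pf(a)\,P_a[0,y]\,\mu(da).$$

This is within $\Delta(f)^{1/2}$ of $\Pr(A<t,Y\le y)$. For $f=\hat f_n$, replacing $F$ by $\hat F_n$ changes it by $O_p(n^{-3/10})$, uniformly in $y\le\tau_2$. This proves the second limit.

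For the rate, let $u$ decrease smoothly from $1$ to $0$ on $[t-h,t]$, with $\|u^{(d)}\|_\infty=O(h^{-d})$. By Proposition 1, $u$ has a preimage in the Lipschitz class when $h$ is a large multiple of $n^{-1/(5d)}$. Then $\Delta_n\le\mu[t-h,t)=O(n^{-1/(5d)})$. Since $d\ge2$, the result follows. ∎

**Proof of Proposition 4.** Write $\Theta=\bigcup_j\Theta_j$ with $\Theta_j$ compact and increasing. Regard the survival function $S_M$ as an element of $L^1([-1,\tau_1)\times[-1,\tau_2))$. It determines the law of $(X\wedge\tau_1,Y\wedge\tau_2)$.

The law of $(A,X,Y)$ and the number $\sigma$ depend continuously on $M$, and hence so do $S_M$ and $\Lambda(M)$. By Theorem 1, $\Lambda(M)=\Psi(S_M)$ on $\Theta$ for some map $\Psi$. By compactness, $\Psi$ is continuous on the image of each $\Theta_j$. In particular it is Borel.

Fix a dense sequence in each $\Theta_j$. Take the least $j$ whose sequence contains a model $M^*$ with $\|S_{M^*}-\hat S_n\|_1<n^{-1/4}$, and let $\hat M_n$ be the first such model. If there is none, use a fixed element of $\Theta$.

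Suppose the true model lies in $\Theta_{j_0}$. By (2.2), with probability tending to one, $\hat M_n\in\Theta_{j_0}$ and $\|S_{\hat M_n}-S_M\|_1\le2n^{-1/4}$. Continuity of $\Psi$ on the image of $\Theta_{j_0}$ proves the first assertion.

For the second we follow Doob (1949). Under the joint law of model and data, the first assertion shows that $\Lambda(M)$ is almost surely a measurable function of the infinite sample. Apply the martingale convergence theorem to the indicators of $[\Lambda(M)\in O]$, with $O$ in a countable base of the weak topology. Almost surely, the posterior probability of every neighbourhood of $\Lambda(M)$ tends to one. Fubini's theorem completes the proof. ∎
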